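\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{cor}{Corollary}

\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\title{\LARGE \bf Soft projections onto an unknown behavior: nearly exact\\
trajectories from data with white Gaussian noise of known variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a length-$T$ trajectory of an unknown linear time-invariant system
of order $n$ whose $q$ variables are all measured in independent white
Gaussian noise of known variance $\sigma^2$. The squared distance from such a
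record to the system behavior grows linearly in $T$. We show that this growth
can be removed, up to logarithms, without identifying the system. A
randomized polynomial-time algorithm averages soft projections of the data.
With high probability, the total squared distance from its output to the true
behavior is $O(\sigma^2q^2(n+1)\log^3(qT))$ if the signal-to-noise ratio is
polynomially bounded, and at most $n+1$ times this bound otherwise. The
algorithm does not know the order, and no stability, controllability, or
excitation is assumed. The guarantee holds at once on all time intervals on
which the system is time-invariant, and the output is almost as accurate as
the projection of the data onto the true behavior. No estimator with bounded
risk can avoid linear growth in $n$. For control, we obtain a bound on the
distance of any plan from the true behavior and, under an excitation
condition, soft projectors that converge to the true projector at a fixed
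signal-to-noise ratio.
\end{abstract}

\section{Introduction}
Direct data-driven control is built on exact trajectories. Linear combinations
of the windows of a trajectory of a linear time-invariant (LTI) system are
again trajectories, and under persistency of excitation all trajectories arise
in this way~\cite{willems2005}. Data-enabled predictive control
(DeePC)~\cite{coulson2019} optimizes over these combinations. A noisy record,
however, is not a trajectory. Sasfi, Eising, and D\"orfler~\cite{sasfi2026}
proposed to handle noise by learning the projector onto the behavior instead
of a model, and they approximated it by a soft projector~\cite{wax2021}. Their
error bound requires no order selection. It does require excitation, and it is
governed by the norm of the noise, which grows with the record as fast as a
stationary signal does. At a fixed signal-to-noise ratio, the error need not
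vanish as more data are collected.

It is therefore natural to clean the data first. Global total least squares
and structured low-rank approximation~\cite{roorda1995,markovsky2008} do so by
solving a nonconvex problem for a prescribed order. They return a trajectory
of the \emph{estimated} system. Its relation to the true system is known from
consistency theorems that assume excitation~\cite{soderstrom2018}, and recent
finite-sample bounds for truncated Hankel matrices assume that the order is
known~\cite{preciado2026}. Much more is available for systems without inputs.
Building on~\cite{harchaoui2015}, Ostrovskii~\cite{ostrovskii2024} recovers
any solution of an unknown scalar recurrence of order $n$ by convex
programming, with total squared error $\sigma^2n$ times logarithmic factors.
With $m$ inputs, no such result is possible, because the minimax error is at
least $\sigma^2mT$ even for a known system. Oracle inequalities such as those
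in~\cite{bellec2018} compare the size of this error with that of the best
estimator in a family, but they do not determine its direction. For control
the direction is essential. An error inside the behavior merely changes the
experiment, whereas an error outside it misrepresents the system.

We prove that the second kind of error can be almost eliminated. Assume that
all variables are measured in white Gaussian noise of known variance,
independent of the trajectory. We compute in polynomial time a signal that
obeys \emph{every} LTI law obeyed by the noise-free trajectory, on
\emph{every} time interval. For a law of order $n$ and a fixed number of
variables, the total squared violation is $\sigma^2(n+1)$ times logarithmic
factors in $T$ and in the signal-to-noise ratio. The latter dependence can be
exchanged for another factor $n$. No excitation is needed, so the statement
covers records from which the system cannot be identified. The signal also
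stays close to the true trajectory and retains its excitation, in a sense made
precise below. To our knowledge, no such guarantee was known for systems with
inputs, even with unlimited computation. A qualitative analogue is that one
can generate from a formal language without being able to identify
it~\cite{kleinberg2024}.

The main idea is that a signal is close to a subspace containing the truth
exactly when projecting it onto that subspace does little to reduce its error.
We thus construct estimates that no projection can improve by much. The
fixed-point principle behind the construction comes from internal regret
minimization~\cite{blum2007,gordon2008} and defensive
forecasting~\cite{vovk2005,foster2021}, and here the fixed point is a soft
projection. We also use Gaussian noise
splitting~\cite{nemirovski2000,leiner2025}, the method of
mixtures~\cite{abbasi2011}, and polynomial models on frequency bands, as in
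the local polynomial method~\cite{pintelon2010}.

Section~\ref{sec:prelim} fixes the notation and the noise model.
Section~\ref{sec:main} states the main theorem and a lower bound, and
Section~\ref{sec:control} draws consequences for control. The algorithm is
described in Section~\ref{sec:alg}, and Section~\ref{sec:case} works through
an example. The longer proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Behavioral systems theory}
An LTI behavior $\B$ is the set of sequences $w_0,w_1,\ldots\in\R^q$ with
$\sum_iR_iw_{t+i}=0$ for all $t\ge0$, where $R(\zeta)=\sum_iR_i\zeta^i$ is a
real polynomial matrix of full row rank. The \emph{order} of $\B$ is the
smallest sum of row degrees of such an $R$. It equals the minimal state
dimension~\cite{willems1986}. Unstable and uncontrollable systems are
included, and no partition into inputs and outputs is needed. The windows of
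length $L$ of the elements of $\B$ form a subspace $\B_L\subseteq\R^{qL}$.

For a signal $v=(v_0,\dots,v_{T-1})$ and a time interval $\T$, the restriction
of $v$ to $\T$ is $v_\T$. The Hankel matrix $H_L(v)$ has the $T-L+1$ windows
of length $L$ as its columns, so that
\begin{equation}\label{eq:hankel}
\|H_L(v)\|_F\le\sqrt L\,\|v\|.
\end{equation}
Norms without a subscript are Euclidean or spectral. The letter $C$ denotes
absolute constants that may change between occurrences.

\subsection{Orthogonal and soft projections}
We write $P_\B$ for the orthogonal projector onto $\B_L$, where $L$ is the
length of the signal it acts on, and $\dist(v,\B)=\|(I-P_\B)v\|$. The
orthogonal projector onto the row space of $H_L(v)$ is $\Pi_L(v)$. For a
matrix $H$ and $\delta>0$, the soft projector used in~\cite{sasfi2026} is
\[
\tilde P_H=H(H^\top H+\delta I)^{-1}H^\top=I-\delta(HH^\top+\delta I)^{-1}.
\]
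Solving the regularized least-squares problem on the right gives
\begin{equation}\label{eq:ridge}
v^\top(I-\tilde P_H)v=\min_g\ \|v-Hg\|^2+\delta\|g\|^2 .
\end{equation}

\subsection{Noisy data}
Let $T\ge2$ and $N=qT$. We observe a single record
\begin{equation}\label{eq:data}
w^{\mathrm d}=w+e,\qquad e\sim\mathcal N(0,\sigma^2I_N),
\end{equation}
where $\sigma>0$ is known and $w\in\R^N$ is an arbitrary deterministic signal.
A random $w$ independent of $e$ is covered by conditioning, but experiments in
which $e$ is fed back into the plant are not. If $w\in\B_T$, then
$\E\dist^2(w^{\mathrm d},\B)=\sigma^2(N-\dim\B_T)$. This grows linearly in $T$
whenever the system has an output.

\section{Soft projections onto an unknown behavior}\label{sec:main}
The algorithm of Section~\ref{sec:alg} receives $w^{\mathrm d}$, $\sigma$, a
failure probability $\beta\in(0,1)$, and a parameter $\eta\in(0,1/2]$. It adds
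some noise to the data to form a \emph{pilot}
\[
z\sim\mathcal N\big(w,\sigma^2I_N/(1-\eta)\big),
\]
and returns an average $\hat w\in\R^N$ of soft projections of $z$.

\subsection{Approximation error bounds}
Put $\ell=\log(5N/\beta)$. With a sufficiently large absolute constant $C$,
define
\[
\Lambda_n=\frac{C\sigma^2}{\eta}q^2(n+1)\ell^2
\Big(\ell+\min\Big\{n,\log\Big(1+\frac{\|w\|}{\sigma}\Big)\Big\}\Big).
\]

\begin{thm}\label{thm:main}
Consider the data~\eqref{eq:data} with any $w\in\R^N$. The algorithm uses a
number of real arithmetic operations that is polynomial in $q$, $T$, and
$\ell$. With probability at least $1-\beta$, the following bounds hold
simultaneously for all $n\ge0$, all LTI behaviors $\B$ of order at most $n$,
all time intervals $\T$, and all $L\le T$:
\begin{align}
\|(I-P_\B)(\hat w-w)_\T\|^2&\le\dist^2(w_\T,\B)+\Lambda_n,\label{eq:valid}\\
\|(\hat w-w)_\T\|^2&\le\|P_\B z_\T-w_\T\|^2+\Lambda_n,\label{eq:acc}\\
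\|H_L(\hat w-w)\Pi_L(z)\|_F^2&\le C\sigma^2q^2L^2\ell/\eta.\label{eq:row}
\end{align}
In particular, $\dist^2(\hat w_\T,\B)\le\Lambda_n$ whenever $w_\T$ is a
trajectory of $\B$.
\end{thm}

We prove the theorem in the Appendix. Its central assertion
is~\eqref{eq:valid}. The total squared error of $\hat w$ may be of order $T$,
yet all of it except $\Lambda_n$ lies inside the unknown behavior. If the
system switches at unknown times, each segment receives this guarantee with
its own order. If $w$ obeys a law only approximately, for instance because of
a nonlinearity, then its misfit enters the bound with constant one.

The other two bounds show that the information in the record is not discarded.
For $w\in\B_T$, the term $\|P_\B z-w\|^2$ has mean
$\sigma^2\dim\B_T/(1-\eta)$. This is $1/(1-\eta)$ times the risk of
projecting $w^{\mathrm d}$ onto the true behavior. By~\eqref{eq:row}, the
cleaned and the noise-free Hankel matrices nearly agree on the row space of
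$H_L(z)$. We use this below to bound the excitation of $\hat w$.

\subsection{A lower bound}
\begin{prop}\label{prop:lower}
Let $q=2$ and $T\ge2n+1$. Every estimator $\hat w$, possibly randomized, with
$\sup_w\E\|\hat w-w\|^2<\infty$ satisfies
\[
\sup_{\B}\sup_{w\in\B_T}\E\dist^2(\hat w,\B)\ge(n+1)\sigma^2,
\]
where $\B$ ranges over the LTI behaviors of order at most $n$.
\end{prop}
\begin{proof}
Write $w=(u,y)$. For $\vartheta\in[-b,b]^{n+1}$ and $a>0$, let $\B$ be given by
$y_t=a^{-1}\sum_{i=0}^n\vartheta_iu_{t-i}$, $t\ge n$. It contains the signal
with $u_n=a$, $y_{n+i}=\vartheta_i$, and all other entries zero. Put
$\hat\vartheta=(\hat y_n,\dots,\hat y_{2n})$ and $\kappa=(n+1)b/a$. The
residual of the law at times $n,\dots,2n$ is a linear map of norm at most
$1+\kappa$ that vanishes on $\B_T$. Applying it to $\hat w-w$ gives
\[
\|\hat\vartheta-\vartheta\|\le(1+\kappa)\dist(\hat w,\B)+\kappa\|\hat w-w\|.
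\]
For each $a$, $\hat\vartheta$ is a randomized estimator of a Gaussian mean in
$[-b,b]^{n+1}$. Letting $a\to\infty$ shows that the supremum in the claim is
at least the minimax risk of that problem. This risk tends to $(n+1)\sigma^2$
as $b\to\infty$.
\end{proof}

Our estimator always satisfies $\|\hat w-z\|\le C\sigma\sqrt{(N+\ell)/\eta}$.
It therefore has bounded risk, and the choice $\beta=N^{-2}$ gives
$\E\dist^2(\hat w,\B)\le C\Lambda_n$ for $w\in\B_T$. For $q=2$, fixed $\eta$,
and a fixed order, the upper and lower bounds thus differ only by logarithmic
factors. We do not know whether linear growth in $n$ can be attained in
polynomial time with no dependence on $\|w\|/\sigma$.

\section{Data-driven control using the cleaned trajectory}\label{sec:control}
Given a desired signal $r$, a weight $W$, and a constraint set $\mathcal C$,
one of the schemes in~\cite{sasfi2026} has the form
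\[
\min_{v\in\mathcal C}\ \|v-r\|_W^2+\alpha\,v^\top(I-\tilde P_H)v .
\]
The penalty stands in for the constraint $v\in\B_L$. We replace the raw data
matrix $H$ by $\hat H=H_L(\hat w)$. In this section, $\eta=1/2$, the signal
$w$ is a trajectory of a behavior $\B$ of order $n$, and
$\varepsilon^2=L\Lambda_n$. Our first consequence needs no excitation.

\begin{cor}\label{cor:cert}
On the event of Theorem~\ref{thm:main}, for every $L\le T$ the matrix
$E=(I-P_\B)\hat H$ satisfies $\|E\|_F\le\varepsilon$. Moreover, for all
$\delta>0$ and $v\in\R^{qL}$,
\[
\dist^2(v,\B)\le\Big(1+\frac{\varepsilon^2}{\delta}\Big)\,
v^\top(I-\tilde P_{\hat H})v .
\]
\end{cor}
\begin{proof}
The columns of $H_L(P_\B\hat w)$ lie in $\B_L$, so the first claim follows
from~\eqref{eq:hankel} and~\eqref{eq:valid}. Hence
$\dist(v,\B)\le\|v-\hat Hg\|+\varepsilon\|g\|$ for every $g$. Now apply the
Cauchy--Schwarz inequality and~\eqref{eq:ridge}.
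\end{proof}

The penalty thus bounds the distance of any plan from the true behavior within
a factor two once $\delta\ge\varepsilon^2$. For fixed $q$, $n$, and $L$, this
threshold is polylogarithmic in $T$. The same argument for raw data requires
$\delta$ of order $\sigma^2T$. The corollary also holds for $H_L(\hat w_\T)$
whenever $w_\T$ is a trajectory of $\B$.

Recovering the whole projector does require excitation, but its level may be
far below the noise level $\sigma\sqrt T$.

\begin{cor}\label{cor:proj}
Fix $L\le T$. Suppose that $\|H_L(w)^\top c\|\ge s\|c\|$ for all $c\in\B_L$,
and that
\[
\bar s:=\frac{s^2}{s+3\sigma\sqrt T}\ge C\sigma qL\sqrt\ell
\]
for a sufficiently large $C$. Then, with probability at least $1-2\beta$, for
all $\delta>0$,
\[
\|\tilde P_{\hat H}-P_\B\|\le
\frac{4\varepsilon}{\bar s}+\frac{\varepsilon^2}{\delta}
+\frac{8\delta}{\bar s^2}.
\]
\end{cor}

The proof is given in the Appendix. If $s^2/(\sigma^2T)$ stays above any
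positive constant and $q,n,L$ are fixed, then $\delta=\sigma^2\sqrt T$ and
$\beta=1/T$ give the error $O(T^{-1/2}\log^3T)$. This tuning does not involve
the order.

\section{Recursive computation of the soft projections}\label{sec:alg}
We rescale the data so that $\sigma^2=\eta$. The iterates lie in
$\mathbb C^N$, viewed as a real space with
$\langle v,v'\rangle=\operatorname{Re}(v^*v')$. Put
\[
\rho=\sqrt N+\sqrt{2\ell},\qquad \Gamma=8\rho\sqrt N .
\]

\subsection{Splitting the noise}
The recursion has $J$ rounds, and each uses fresh noise. Draw independent
$\omega_0,\dots,\omega_J\sim\mathcal N(0,I_N)$, let
$\bar\omega=J^{-1}\sum_{j=1}^J\omega_j$, and set
\begin{align*}
z&=w^{\mathrm d}+\eta(1-\eta)^{-1/2}\omega_0,\\
z_j&=w^{\mathrm d}-(1-\eta)^{1/2}\omega_0+\sqrt J(\omega_j-\bar\omega).
\end{align*}
These Gaussian vectors have mean $w$ and are uncorrelated, hence independent.
The entries of $z$ have variance $\eta/(1-\eta)\le1$, and those of $z_j$ have
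variance $J$. We search for $w$ in the ball
$\D=\{v\in\mathbb C^N:\|v-z\|\le\rho\}$.

\subsection{Update formulas}
A \emph{correction} is a map $\psi(v)=K(v-z)+b$ with $K$ Hermitian. It proposes
to replace an estimate $v$ by $v-\psi(v)$. Corrections carry the Euclidean
norm
\[
|\psi|^2=\frac{\rho^2\|K\|_F^2+\|b\|^2}{25N\rho^2}
\]
and the associated inner product. For $v\in\D$,
\begin{equation}\label{eq:eval}
\|\psi(v)\|\le\rho\|K\|+\|b\|\le\Gamma|\psi|.
\end{equation}
Let $\Psi_1,\dots,\Psi_M$ be real linear spaces of corrections. They may depend
on $z$, provided that $\dim\Psi_a\le k_a$ for numbers $k_a\ge1$ fixed in
advance. Define
\begin{align*}
\lambda_a&=k_a\log(1+2\Gamma^2)+2\log(5M/\beta),\\
J&=\big\lceil10\rho\Gamma\max\nolimits_a\sqrt{\lambda_a}\,\big\rceil .
\end{align*}
For each $a$ we store an operator $V_a$ on $\Psi_a$, initially $I$, and a
vector $s_a\in\Psi_a$, initially $0$. They determine a correction and a
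weight,
\[
\theta_a=V_a^{-1}s_a,\qquad
p_a=(\det V_a)^{-1/2}e^{\langle s_a,\theta_a\rangle/2}.
\]
Round $j=1,\dots,J$ consists of three steps.
\begin{enumerate}
\item Form $\bar\psi=\sum_ap_a\theta_a/\sum_ap_a$ and find $v_j\in\D$ with
\begin{equation}\label{eq:vi}
\langle\bar\psi(v_j),v_j-v\rangle\le1\quad\text{for all }v\in\D .
\end{equation}
\item For each $a$, let $X_a:\Psi_a\to\mathbb C^N$ be the evaluation map
$X_a\psi=\psi(v_j)$, and update
\[
V_a\leftarrow V_a+\tfrac2JX_a^*X_a,\quad
s_a\leftarrow s_a+\tfrac1JX_a^*(v_j-z_j).
\]
\item If now $\sum_ap_a>5M/\beta$, abort and return $\hat w=z$.
\end{enumerate}
If there is no abort, the output is $\hat w=\operatorname{Re}(J^{-1}\sum_jv_j)$.

The map $\bar\psi$ is the gradient of a quadratic function, and every minimizer
of that function on $\D$ satisfies~\eqref{eq:vi}. Suppose, for example, that
$\bar\psi(v)=Qv$, where $Q$ is a nonnegative combination of projectors onto the
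orthogonal complements of candidate behaviors. If the constraint $v\in\D$ has
multiplier $\mu>0$, then the minimizer is $(I+Q/\mu)^{-1}z$. This has the same
form as $\tilde P_H=(I+\delta(HH^\top)^{-1})^{-1}$ for $H$ of full row rank.
It is in this sense that we call step~1 a soft projection.

The \emph{gain} of a correction is the amount by which it would have reduced
the error of the iterates,
\[
G(\psi)=\frac1J\sum_{j=1}^J
\big(\|v_j-w\|^2-\|v_j-\psi(v_j)-w\|^2\big).
\]

\begin{lemma}\label{lem:gain}
With probability at least $1-\beta$, we have $w\in\D$, there is no abort, and
$G(\psi)\le9\lambda_a$ for all $a$ and all $\psi\in\Psi_a$ with $|\psi|\le1$.
\end{lemma}

The lemma is proved in the Appendix. Its bound involves only the dimension of
$\Psi_a$ and $\log M$, although the iterates depend on all $M$ spaces.

\begin{rmk}
The mechanism does not rely on time invariance. Take any $M$ subspaces of
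$\R^N$, let $Q_a$ project onto their orthogonal complements, and let $\Psi_a$
be spanned by $\psi(v)=Q_av$. If $Q_aw=0$, then
$G(\psi)=J^{-1}\sum_j\|Q_av_j\|^2\ge\|Q_a\hat w\|^2$. With probability
$1-\beta$, the output is therefore within squared distance
$C(\sigma^2/\eta)\log(5MN/\beta)$ of every listed subspace that contains $w$,
whatever its dimension.
\end{rmk}

\subsection{Corrections for LTI behaviors}
It remains to cover all LTI behaviors by polynomially many spaces. Let $\T$ be
an interval that starts at $t_0$ and has length $T'$. Put
$\zeta_k=e^{2\pi\mathrm ik/T'}$, and denote the unitary Fourier transform on
$\T$ by
\[
v[k]=\frac1{\sqrt{T'}}\sum_{t=0}^{T'-1}v_{t_0+t}\zeta_k^{-t},
\qquad 0\le k<T'.
\]
A \emph{band} of level $i$ is a nonempty set
$\{j2^i,\dots,(j+1)2^i-1\}\cap[0,T')$, where $0\le i\le\lceil\log_2T'\rceil$.
A Laurent polynomial has degree at most $d$ if its powers lie in $[-d,d]$. We
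use two kinds of spaces.

\emph{Band spaces.} For each interval $\T$, band $\F$, and $d\in\{1,\dots,T\}$,
take all corrections whose values vanish outside $\T$ and at the frequencies
outside $\F$, and which satisfy
\[
\psi(v)[k]=F_1(\zeta_k)(v-z)[k]+F_2(\zeta_k)z[k]+F_3(\zeta_k)
\]
for $k\in\F$. Here $F_1,F_2,F_3$ are complex Laurent polynomials of degree at
most $d$ and of matching sizes, and $F_1$ is Hermitian on the unit circle. We
may take $k_a=15q^2d$.

\emph{Hankel spaces.} For each $L\le T$, take the constant corrections with
values in
\[
U_L(z)=\{H_L^*(YH_L(z)):Y\in\R^{qL\times qL}\},
\]
where $H_L^*$ is the adjoint of $v\mapsto H_L(v)$. Except at the first and last
$L-1$ times, an element of $U_L(z)$ is a convolution of $z$ with $2L-1$ matrix
coefficients. We may thus take $k_a=4q^2L$.

Altogether $M\le3T^4$, and hence $\lambda_a\le Ck_a\ell$.

\begin{rmk}\label{rmk:cost}
We count exact real operations, elementary functions, and Gaussian samples at
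unit cost. The numbers $M$, $J$, and $k_a$ are polynomial in $q,T,\ell$, so
only step~1 needs comment. Before an abort we have $|\theta_a|^2\le\lambda_a$,
see~\eqref{eq:sbound}. By~\eqref{eq:eval}, the quadratic function $\phi$ with
$\nabla\phi=\bar\psi$ and $\phi(z)=0$ then satisfies $|\phi|\le J/10$ on $\D$,
and its Hessian has norm at most $J/(10\rho^2)$. If~\eqref{eq:vi} fails at a
point $v$, move the fraction $1/J$ of the way from $v$ to
$z-\rho\bar\psi(v)/\|\bar\psi(v)\|$. This Frank--Wolfe step decreases $\phi$ by
at least $4/(5J)$. Starting from $z$, at most $J^2$ steps are needed. The
resulting polynomial has a high degree, and we do not claim that the algorithm
is practical in this form.
\end{rmk}

\section{Case study}\label{sec:case}
A static example, which can be treated analytically, separates
Theorem~\ref{thm:main} from the approaches discussed in the Introduction. Let
$w=(u,y)$ with scalar $u$ and $y$, and consider $\B=\{y=0\}$ and $\B'=\{u=0\}$.
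Both behaviors have order zero. We take $\eta=1/2$ and $\beta=1/T$.

First let $w_t=(\sigma,0)$ for all $t$, and let $L=1$. The raw data matrix
satisfies $HH^\top/T\to\sigma^2\operatorname{diag}(2,1)$. With
$x=\delta/(\sigma^2T)$, the error $\|\tilde P_H-P_\B\|$ approaches
\[
\max\Big\{\frac{x}{2+x},\frac1{1+x}\Big\}\ge\sqrt2-1
\]
uniformly in $x$. No tuning makes the raw soft projector consistent. After
cleaning, Corollary~\ref{cor:proj} gives the error $O(T^{-1/2}\log^3T)$.

Next let the system be at rest, so that $w=0$ lies in both behaviors. Let
$w^{\mathrm{tls}}$ be the orthogonal projection of $w^{\mathrm d}$ onto a best
fitting behavior in any model class that contains $\B$. Then
$\|w^{\mathrm{tls}}\|\ge\|P_\B w^{\mathrm d}\|$, and so
\[
\E\dist^2(w^{\mathrm{tls}},\B)+\E\dist^2(w^{\mathrm{tls}},\B')
=\E\|w^{\mathrm{tls}}\|^2\ge\sigma^2T .
\]
Exact total least squares therefore violates one of the two laws by at least
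$\sigma^2T/2$ on average, even if it is given the correct order. If the model
class consists of the static laws with one input, its risk is
$(1+o(1))\sigma^2T$. To first order this equals the risk of projecting onto
either true behavior, so near-oracle risk does not imply~\eqref{eq:valid}. By
Theorem~\ref{thm:main}, both violations of $\hat w$ are $O(\sigma^2\log^3T)$
with probability at least $1-1/T$.

\section{Conclusion}
Under white Gaussian measurement noise of known variance, one record can be
turned in polynomial time into a nearly exact trajectory of the system that
produced it. This requires neither the order nor enough excitation to identify
the system. The cleaned record can be used in existing data-driven control
schemes, where it makes the soft-projection penalty a valid bound on the
distance to the behavior. We have not analyzed closed-loop stability. Other
open directions are non-Gaussian noise, noise that is fed back during the
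experiment, and faster implementations.

\section*{Appendix}
\subsection{Proof of Lemma~\ref{lem:gain}}
By Gaussian concentration, $w\notin\D$ has probability at most
$e^{-\ell}\le\beta/5$. Condition on a value of $z$ with $w\in\D$. Put
$\Delta_j=v_j-w$ and $\xi_j=z_j-w$. Then $\|\Delta_j\|\le2\rho$, the iterate
$v_j$ depends only on $\xi_1,\dots,\xi_{j-1}$, and
\begin{equation}\label{eq:mgf}
\E e^{\langle b,\xi_j\rangle/J}\le e^{\|b\|^2/(2J)},\qquad b\in\mathbb C^N .
\end{equation}
By~\eqref{eq:eval}, $I\preceq V_a\preceq(1+2\Gamma^2)I$ at all times. As long
as there has been no abort, $p_a\le5M/\beta$, and therefore
\begin{equation}\label{eq:sbound}
|\theta_a|^2\le\langle s_a,V_a^{-1}s_a\rangle\le\lambda_a .
\end{equation}

\emph{Step 1: the weights stay small.} The weight is a Gaussian integral,
\begin{equation}\label{eq:int}
p_a=(2\pi)^{-\dim\Psi_a/2}\int_{\Psi_a}
e^{\langle\psi,s_a\rangle-\langle\psi,V_a\psi\rangle/2}\,d\psi .
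\end{equation}
Round $j$ thus multiplies $p_a$ by
\[
\E_\psi\exp\Big(\tfrac1J\langle\psi(v_j),\Delta_j-\xi_j\rangle
-\tfrac1J\|\psi(v_j)\|^2\Big),
\]
where $\psi\sim\mathcal N(\theta_a,V_a^{-1})$ with the values before the
update. Let $x=\langle\psi(v_j),\Delta_j\rangle/J$. Since $J\ge8\rho^2$, we
have $x^2\le\|\psi(v_j)\|^2/(2J)$. By~\eqref{eq:mgf}, the mean of the factor
over $\xi_j$ is at most $\E_\psi e^{x-x^2}$.

The variable $x$ is Gaussian with mean
$m_a=\langle\theta_a(v_j),\Delta_j\rangle/J$. From~\eqref{eq:eval},
\eqref{eq:sbound}, and the choice of $J$, we get $|m_a|\le1/5$. With
$\kappa=1+2\operatorname{Var}x$,
\[
\E_\psi e^{x-x^2}=\kappa^{-1/2}
\exp\Big(\frac14-\frac{(m_a-1/2)^2}{\kappa}\Big).
\]
This is nonincreasing in $\kappa\ge1$, because $(m_a-1/2)^2\le1/2$. It is
hence at most $e^{m_a-m_a^2}\le1+m_a$.

Let $S_j=\sum_ap_a$ after round $j$, so that $S_0=M$. Summing over $a$ and
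using~\eqref{eq:vi} with $v=w$ gives
\begin{align*}
\E[S_j\mid\xi_1,\dots,\xi_{j-1}]
&\le S_{j-1}\big(1+\langle\bar\psi(v_j),\Delta_j\rangle/J\big)\\
&\le S_{j-1}(1+1/J).
\end{align*}
Freeze all quantities at an abort. Then $\E S_J\le\exp(1)M\le3M$. By Markov's
inequality, an abort has probability at most $3\beta/5$.

\emph{Step 2: removing the noise.} Let $r_a$ be the sum of $X_a^*\xi_j/J$ over
the rounds, and consider~\eqref{eq:int} with $r_a$ in place of $s_a$. Round $j$
multiplies the integrand by
$\exp(\langle\psi(v_j),\xi_j\rangle/J-\|\psi(v_j)\|^2/J)$, which has
conditional mean at most one by~\eqref{eq:mgf}. The sum of these $M$ integrals
therefore has mean at most $M$. Outside an event of probability $\beta/5$, each
of them is at most $5M/\beta$, and so
$\langle r_a,V_a^{-1}r_a\rangle\le\lambda_a$ for all $a$.

The three exceptional events have total probability at most $\beta$. Outside
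them, take $\psi\in\Psi_a$ with $|\psi|\le1$ and put
$\nu=\langle\psi,V_a\psi\rangle=|\psi|^2+\frac2J\sum_j\|\psi(v_j)\|^2$. Since
$\langle\psi,s_a+r_a\rangle=\frac1J\sum_j\langle\psi(v_j),\Delta_j\rangle$,
\begin{align*}
G(\psi)&=2\langle\psi,s_a+r_a\rangle-\tfrac12(\nu-|\psi|^2)\\
&\le4\sqrt{\lambda_a\nu}-\tfrac12\nu+\tfrac12
\le8\lambda_a+\tfrac12\le9\lambda_a .
\end{align*}
This proves the lemma.\hfill$\blacksquare$

\subsection{Rational functions on bands}
Refining a partition toward singularities is a classical device in
approximation theory. We need a version with a relative error bound that
allows poles anywhere, including on the unit circle.

\begin{lemma}\label{lem:tile}
Let $T'\le T$. Let $\chi\not\equiv0$ be a scalar Laurent polynomial and
$G_1,G_2,G_3$ matrix Laurent polynomials, all of degree at most $\nu$. There is
a partition of $\{0,\dots,T'-1\}$ into at most $C(\nu+1)\log T$ bands with the
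following property. On each band $\F$ with more than one element,
$\chi(\zeta_k)\ne0$ for $k\in\F$. Moreover, for each $\varphi=G_i/\chi$ and
each $d\ge1$, there is a polynomial $\tilde\varphi$ of degree at most $d$ with
\[
\|\tilde\varphi(\zeta_k)-\varphi(\zeta_k)\|_F
\le2^{-d}T^{16}\|\varphi(\zeta_k)\|_F,\quad k\in\F .
\]
\end{lemma}
\begin{proof}
After multiplication by $\zeta^\nu$, all functions are polynomials of degree at
most $2\nu$. We may ignore any $G_i\equiv0$. By the Fej\'er--Riesz theorem,
$\|G_i\|_F=|h_i|$ on the unit circle for a polynomial $h_i$ of degree at most
$2\nu$ with no zeros in the open unit disc. Put
$h_i^\#(\zeta)=\zeta^{2\nu}\overline{h_i(1/\bar\zeta)}$. The quotients
$G_i/h_i$ and $G_i/h_i^\#$ are bounded on the circle, so their singularities
there are removable. The first is analytic inside the circle, and the second is
analytic outside it, including at infinity. The maximum principle gives
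\begin{equation}\label{eq:max}
\|G_i(\zeta)\|_F\le\max\{|h_i(\zeta)|,|h_i^\#(\zeta)|\},
\quad\zeta\in\mathbb C .
\end{equation}
Let $\mathcal Z$ list the zeros of $\chi$ and of all $h_i,h_i^\#$ with
multiplicity. It has at most $14\nu$ entries.

To a band of level $l$ with first index $k$, assign the center $c=\zeta_k$ and
the radius $r=2\pi2^l/T'$. All its grid points lie within $r$ of $c$. Call the
band \emph{good} if
\[
|c-\alpha|>4r\ \text{ for all }\alpha\in\mathcal Z,\qquad
\sum_{\alpha\in\mathcal Z}\frac r{|c-\alpha|}\le\log T .
\]
At a fixed level there are at most $T$ centers, and a disc of radius $xr$ with
$x\ge1$ contains at most $Cx$ of them. Each $\alpha$ is thus within $4r$ of at
most $C$ centers, and the sum of $r/|c-\alpha|$ over the other centers is at
most $C\log T$. Hence at most $C\nu$ bands of each level are not good. Start
from the full band and subdivide until every band is good or a singleton. This
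produces at most $C(\nu+1)\log T$ bands.

Consider a good band and $|\zeta-c|\le2r$. For
$h\in\{\chi,h_i,h_i^\#\}$, the ratio $h(\zeta)/h(c)$ is the product of
$1+(\zeta-c)/(c-\alpha)$ over the zeros $\alpha$ of $h$. Since
$|\log|1+x||\le2|x|$ for $|x|\le1/2$, we obtain
$T^{-4}\le|h(\zeta)/h(c)|\le T^4$. Together with~\eqref{eq:max}, this shows
that $\varphi$ is analytic on the disc and that
$\|\varphi(\zeta)\|_F\le T^{16}\|\varphi(\zeta_k)\|_F$ for every $k$ in the
band. By Cauchy's estimates, the Taylor polynomial of degree $d$ at $c$ has the
required accuracy.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
The operation count is given in Remark~\ref{rmk:cost}. We keep the scaling
$\sigma^2=\eta$ and argue deterministically on the event of
Lemma~\ref{lem:gain}, which does not depend on $\B$, $\T$, or $L$. On this
event $\|\hat w-w\|\le2\rho$. Both~\eqref{eq:valid} and~\eqref{eq:acc} are
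therefore immediate if $\dist(w_\T,\B)>2\rho$, and we assume the opposite. In
Steps 1--3, all signals are restricted to $\T$, time is counted from the start
of $\T$, and corrections are extended by zero. Put $w^\circ=P_\B w$, so that
$\|z-w^\circ\|\le3\rho$.

\emph{Step 1: two ideal corrections.} Let $R$ represent $\B$, with row degrees
summing to at most $n$. Let $A_k$ be the orthogonal projector onto
$(\ker R(\zeta_k))^\perp$, and define the orthogonal projector $A$ by
$(Av)[k]=A_kv[k]$. If $Av=0$, then the periodic extension of $v$ solves the
equations of $\B$. Hence $\ker A$ lies in the complexification of $\B_{T'}$,
that is,
\begin{equation}\label{eq:order}
I-P_\B\preceq A,\qquad I-A\preceq P_\B .
\end{equation}
Put $b=A(z-w^\circ)$ and
\[
\psi_1(v)=A(v-z)+b,\qquad\psi_2(v)=(v-z)+b .
\]
Then $\|b\|\le3\rho$, and we have the orthogonal decompositions
\begin{align*}
v-\psi_1(v)-w&=(I-A)(v-w)+A(w^\circ-w),\\
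v-\psi_2(v)-w&=(I-A)(z-w)+A(w^\circ-w).
\end{align*}
Averaging the iterates and taking the real part can only decrease the errors
below, since $w$ and $P_\B$ are real. With~\eqref{eq:order} and
$\|P_\B z-w\|^2=\|P_\B(z-w)\|^2+\|w^\circ-w\|^2$, we obtain
\begin{align*}
G(\psi_1)&\ge\|(I-P_\B)(\hat w-w)\|^2-\dist^2(w,\B),\\
G(\psi_2)&\ge\|\hat w-w\|^2-\|P_\B z-w\|^2 .
\end{align*}
It suffices to show that both gains are at most $\Lambda_n$.

\emph{Step 2: rational structure.} Extend $w^\circ$ to an element of $\B$.
Since $\zeta_k^{T'}=1$, the Fourier transform of
$(w^\circ_{t+i})_{0\le t<T'}$ equals
\[
\zeta_k^iw^\circ[k]+\frac1{\sqrt{T'}}\sum_{t=0}^{i-1}
(w^\circ_{T'+t}-w^\circ_t)\zeta_k^{i-t}.
\]
Transforming the system equations therefore gives
$R(\zeta_k)w^\circ[k]=r(\zeta_k)$ for a vector polynomial $r$ of degree at most
$n$. Put $R^\sim(\zeta)=R(1/\zeta)^\top$, $\chi=\det(RR^\sim)$, and
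\[
F=R^\sim\operatorname{adj}(RR^\sim)R,\qquad
f=R^\sim\operatorname{adj}(RR^\sim)r .
\]
(If $R$ has no rows, take $\chi=1$, $F=0$, $f=0$.) As $R$ has full row rank,
$\chi\not\equiv0$. If $n_i$ are the row degrees, then entry $(i,j)$ of
$RR^\sim$ has powers in $[-n_j,n_i]$. All its minors thus have degree at most
$n$, and $\chi,F,f$ have degree at most $2n$. Whenever $\chi(\zeta_k)\ne0$,
\[
A_k=\frac{F(\zeta_k)}{\chi(\zeta_k)},\qquad
A_kw^\circ[k]=\frac{f(\zeta_k)}{\chi(\zeta_k)} .
\]

\emph{Step 3: approximation in the band spaces.} Apply Lemma~\ref{lem:tile}
with $(G_1,G_2,G_3)=(F,f,1)$. It gives at most $C(n+1)\ell$ bands. We construct
a Hermitian multiplier $\tilde A$ and a signal $\tilde b$ with
\begin{equation}\label{eq:approx}
\|\tilde A-A\|\le\rho^{-2},\qquad\|\tilde b-b\|\le\rho^{-1}.
\end{equation}
On singletons we use the constants $A_k$ and $b[k]$, which are exact. On the
other bands, let $\tilde\varphi_1,\tilde\varphi_2,\tilde\varphi_3$ be the
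approximants of degree $d_0$, and put $\epsilon=2^{-d_0}T^{16}$. Let
$\tilde A_k$ be the Hermitian part of $\tilde\varphi_1(\zeta_k)$. It is the
value of a Laurent polynomial of degree at most $d_0$, and
$\|\tilde A-A\|\le\epsilon\sqrt q$.

There are two choices for $\tilde b$. The first is
\[
\tilde b[k]=\tilde\varphi_1(\zeta_k)z[k]-\tilde\varphi_2(\zeta_k).
\]
Its error is at most
$\epsilon(\sqrt q\|z\|+\|w^\circ\|)\le2\epsilon\sqrt q(\|w\|+\rho)$, so
\eqref{eq:approx} holds for some $d_0\le C(\ell+\log(1+\|w\|))$. The second is
\[
\tilde b[k]=\tilde\varphi_3(\zeta_k)\big(F(\zeta_k)z[k]-f(\zeta_k)\big)
=(\tilde\varphi_3\chi)(\zeta_k)\,b[k].
\]
Its error is at most $\epsilon\|b\|\le3\epsilon\rho$, so \eqref{eq:approx}
holds for some $d_0\le C\ell$. The degree is then at most $d_0+2n$. Since
$\sigma\le1$, the better choice has degree
\[
d\le C\big(\ell+\min\{n,\log(1+\|w\|/\sigma)\}\big).
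\]
We may assume $d\le T$, because polynomials of degree $T$ interpolate arbitrary
values on the grid.

Define $\tilde\psi_1,\tilde\psi_2$ like $\psi_1,\psi_2$, with
$\tilde A,\tilde b$ in place of $A,b$. Each is a sum over the bands of elements
of the band spaces of degree $d$. Every summand has a linear part of norm at
most $2$ and a constant part of norm at most $4\rho$, so its norm $|\cdot|$ is
at most one. The summands take values in mutually orthogonal subspaces, so
their gains add. Lemma~\ref{lem:gain} yields
\[
G(\tilde\psi_i)\le C(n+1)\ell\cdot q^2d\,\ell,\qquad i=1,2 .
\]
For $v\in\D$ we have $\|\tilde\psi_i(v)-\psi_i(v)\|\le2/\rho$ and
$\|v-\psi_i(v)-w\|\le6\rho$. Hence $G(\psi_i)\le G(\tilde\psi_i)+28\le\Lambda_n$.
This proves~\eqref{eq:valid} and~\eqref{eq:acc}.

\emph{Step 4: the Hankel bound.} For $v,x\in\R^N$, let $x'$ be the orthogonal
projection of $x$ onto $U_L(v)$, and put $Z=H_L(x)\Pi_L(v)$. Then
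$H_L^*(Z)\in U_L(v)$, so~\eqref{eq:hankel} gives
$\|Z\|_F^2=\langle x',H_L^*(Z)\rangle\le\sqrt L\|x'\|\|Z\|_F$. Thus
\begin{equation}\label{eq:rowlemma}
\|H_L(x)\Pi_L(v)\|_F^2\le L\|x'\|^2 .
\end{equation}
Take $v=z$ and $x=\hat w-w$. The constant correction $x'$ belongs to the Hankel
space, has norm $|\cdot|$ at most one, and has gain $\|x'\|^2$. By
Lemma~\ref{lem:gain}, $\|x'\|^2\le Cq^2L\ell$. Undoing the scaling
gives~\eqref{eq:row}.\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:proj}}
Put $H=H_L(w)$, $\xi=z-w\sim\mathcal N(0,2\sigma^2I)$, and
$\gamma=C\sigma qL\sqrt\ell$. With probability at least $1-\beta$,
\[
\|H_L(\xi)\Pi_L(w)\|\le\gamma,\qquad\|H_L(\xi)\|\le3\sigma\sqrt T+\gamma .
\]
The first bound follows from~\eqref{eq:rowlemma} and Gaussian concentration,
since $\dim U_L(w)\le4q^2L$. For the second, fix a unit vector $c$. The
function $\|H_L(\xi)^\top c\|$ is $\sqrt L$-Lipschitz in $\xi$ and has mean at
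most $\sigma\sqrt{2T}$. Apply Gaussian concentration on a $1/2$-net of at most
$5^{qL}$ unit vectors. Passing from the net to the sphere costs a factor two.

Assume also the event of Theorem~\ref{thm:main}. For a unit vector $c\in\B_L$,
put $h=\|H^\top c\|\ge s$. Then
\begin{align*}
\langle H^\top c,H_L(z)^\top c\rangle&\ge h^2-h\gamma,\\
\|H_L(z)^\top c\|&\le h+3\sigma\sqrt T+\gamma .
\end{align*}
The Cauchy--Schwarz inequality gives
\[
\|\Pi_L(z)H^\top c\|\ge\frac{h^2-h\gamma}{h+3\sigma\sqrt T+\gamma}
\ge\bar s-2\gamma .
\]
By~\eqref{eq:row}, $\|\hat H^\top c\|\ge\bar s-3\gamma\ge\bar s/2$, where we
used the assumption in the form $\bar s\ge6\gamma$.

The rest is a perturbation argument. Abbreviate $P=P_\B$, $Q=I-P$, and
$\tilde P=\tilde P_{\hat H}$, and put $H^\circ=P\hat H$ and
$\Sigma=H^\circ H^{\circ\top}$. We have shown that
$\Sigma\succeq(\bar s/2)^2P$, so $P=\Sigma\Sigma^\dagger$. Furthermore,
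$\Sigma=\hat H\hat H^\top P-EH^{\circ\top}$ with $\|E\|\le\varepsilon$ by
Corollary~\ref{cor:cert}, and $(I-\tilde P)\hat H\hat H^\top=\delta\tilde P$.
Hence
\[
\|(I-\tilde P)P\|\le4\delta/\bar s^2+2\varepsilon/\bar s .
\]
From $\tilde P\preceq\hat H\hat H^\top/\delta$ we get
$\|Q\tilde PQ\|\le\varepsilon^2/\delta$. The identity
\[
\tilde P-P=Q\tilde PQ-(I-\tilde P)P-P(I-\tilde P)Q
\]
now gives the claim.\hfill$\blacksquare$

\end{document}
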